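# Worst-Case Generalization Error of Nu Support Vector Machines With Almost Orthogonal Feature Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**—When feature vectors are almost orthogonal, the solution of the ν-support vector machine (ν-SVM) is close to their center of gravity. Ikeda inferred from the failure of standard upper bounds that it then generalizes poorly. We determine how far this conclusion extends. Inputs are unit vectors in $\mathbb R^d$ separable with margin $\gamma\le1/10$, and hyperplanes are homogeneous. The kernel is any normalized kernel, fixed in advance, whose magnitude is at most $\varepsilon$ for inputs at distance $1/2$ or more. The soft-margin parameter may depend on the $N$ examples. We prove that the worst-case average error of the best such kernel has order $\min\{1,1/(\varepsilon\gamma^2N)\}$ when $d$ is sufficiently large in terms of $N,\gamma,\varepsilon$. For a fixed margin and every $d\ge2$, the order is $\min\{N,1/\varepsilon,\exp\Theta(d)\}/N$. Hence, if $d\ge168\log N$, this error vanishes exactly when $\varepsilon N\to\infty$. The constants in the lower bounds are absolute but very small.

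**Index Terms**—Center of gravity, generalization ability, kernel method, minimax lower bound, ν-SVM.

## I. INTRODUCTION

The generalization ability of a support vector machine (SVM) [1] depends on its kernel function, and extreme kernels give a way to study this dependence. Keerthi and Lin [2] described the limits of the Gaussian SVM. Ikeda [3] considered the ν-SVM [4] with a general normalized kernel. He showed that, when the kernel values between examples are sufficiently small, all examples are support vectors and the solution is close to their center of gravity. He concluded that the generalization ability is low, because three standard upper bounds on the error become vacuous. Poor performance with almost orthogonal patterns has also been observed in practice [5].

A vacuous upper bound, however, does not imply a large error. Indeed, later work found distributions on which every example is a support vector and the error is nevertheless small [6], [7]. Shamir [8] related almost orthogonal input components to minimization of a squared hinge loss and obtained further positive results. These studies concern particular distributions. They leave open whether a well-designed kernel could make the feature vectors almost orthogonal and still learn every problem with a large margin.

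The known negative results do not answer this question either. The closest is due to Long and Servedio [9], who showed that the center of gravity can have error $1/2$ on separable data when the kernel is linear. The limitations in [10] concern rotationally invariant kernels. Lower bounds for arbitrary kernels are known for classes without large-margin embeddings [11] and for noisy labels [12], whereas our problems are noiseless and have a large margin in the input space. General lower bounds [13], [14] do not reflect the size of the kernel values.

The purpose of this paper is to find the least possible worst-case error when the kernel values between distant inputs are bounded by $\varepsilon$. We assume no invariance, continuity, or nonnegativity of the kernel. We do require that it be fixed before the distribution is chosen. For margins at most $1/10$ and sufficiently high dimension, the answer is that $N$ examples are worth only $\varepsilon N$ examples, up to constants. For a fixed margin, this loss already appears in dimension $O(\log N)$. The same argument shows that the center of gravity, with any similarity function, needs exponentially many examples in $d$ to guarantee a small constant error.

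Section II formulates the problem. Section III proves an upper bound and two lower bounds, and Section IV applies them to the Gaussian kernel. Section V concludes the paper. The main combinatorial lemma is proved in the appendices.

## II. THE NU SVM AND ITS WORST-CASE ERROR

### A. Formulation

Given examples $(x_i,y_i)$, $i=1,\dots,N$, with $y_i=\pm1$, the ν-SVM with homogeneous hyperplanes [3] solves

$$
\min_\alpha\ \sum_{i,j}\alpha_i\alpha_jy_iy_jK(x_i,x_j)
\quad\text{s.t.}\quad \sum_i\alpha_i=1,\quad 0\le\alpha_i\le C, \tag{1}
$$

where $1/N\le C\le1$. Its output is $f(x)=\sum_i\alpha_iy_iK(x,x_i)$. The choice $C=1$ gives hard margins, and $C=1/N$ gives the center of gravity. Moving weight from one example to another cannot decrease the cost at a solution, so

$$
\alpha_i>0,\ \ \alpha_j<C\quad\Longrightarrow\quad y_if(x_i)\le y_jf(x_j). \tag{2}
$$

An input $t$ may occur more than once. We denote its number of occurrences by $m_t$, their total weight by $\omega_t$, and its label by $y_t$. We write $[L]=\{1,\dots,L\}$, and $e_j$ denotes a standard basis vector.

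### B. Worst-Case Error

Inputs lie on the unit sphere of $\mathbb R^d$, $d\ge2$. A distribution has *margin* $\gamma\in(0,1]$ if some unit vector $w_0$ satisfies $y\,w_0\cdot x\ge\gamma$ almost surely. For $0<\varepsilon\le1$, we consider positive semidefinite kernels satisfying

$$
K(x,x)=1,\qquad |K(x,x')|\le\varepsilon\quad\text{whenever }\|x-x'\|\ge\tfrac12. \tag{3}
$$

A *machine* consists of such a kernel and a rule that selects $C$ and a solution of (1) from the examples. Both are assumed measurable. Its *error* is $\Pr[yf(x)\le0]$, where the $N$ examples and $(x,y)$ are drawn independently from one distribution. Breaking ties with a fair coin would at most halve our lower bounds. Define

$$
R=R(N,d,\gamma,\varepsilon)=\inf_{\text{machines}}\ \ \sup_{\text{distributions with margin }\gamma}\ \Pr[yf(x)\le0].
$$

The following classical bound (cf. [13]) holds for every learning rule. We use it for boundary cases.

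**Lemma 1:** If an integer $l$ satisfies $1\le l\le\min\{N,d-1,\gamma^{-2}-1\}$, then $R\ge l/(8N)$.

*Proof:* Give probability $1/(2N)$ to each of $e_1,\dots,e_l$ and the remaining probability to $e_{l+1}$. Every labeling has margin $(l+1)^{-1/2}\ge\gamma$. Choose the labels uniformly at random. Each of the first $l$ inputs is absent from the examples with probability at least $1/2$, and is then misclassified with probability at least $1/2$. ∎

### C. Weights of the Examples

The next lemma is a form of the center-of-gravity property in [3] that allows repeated inputs and every $C$.

**Lemma 2:** Suppose that the examples contain at most $2n$ distinct inputs and that $|K|\le\varepsilon\le1/(4n)$ between distinct ones. Then there is $\rho\ge1/(4n)$ such that

$$
|\omega_t-\min\{\rho,Cm_t\}|\le\varepsilon\quad\text{for every }t.
$$

*Proof:* Let $\rho=\max\{y_if(x_i):\alpha_i>0\}$. Every input $t$ among the examples satisfies $|y_tf(t)-\omega_t|\le\varepsilon$. Some $\omega_t$ is at least $1/(2n)$, so $\rho\ge1/(4n)$. We always have $\omega_t\le Cm_t$, and $\omega_t>0$ implies $\omega_t\le\rho+\varepsilon$. If $\omega_t<Cm_t$, then (2) gives $y_tf(t)\ge\rho$, and hence $\omega_t\ge\rho-\varepsilon$. ∎

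## III. BOUNDS ON THE GENERALIZATION ERROR

### A. An Upper Bound

Two standard arguments show what can be achieved under (3).

**Theorem 3:** For all $N,d,\gamma,\varepsilon$ as above,

$$
R\le\frac1N\min\Big\{N,\ \frac1{\varepsilon\gamma^2},\ \Big(\frac3\gamma\Big)^d\Big\}.
$$

*Proof:* We use hard margins. First take

$$K(x,x')=(1-\varepsilon)\mathbf 1[x=x']+\varepsilon\,x\cdot x'.$$

Its feature vectors $\phi(x)$ have unit length and margin $\gamma\sqrt\varepsilon$. We recall the leave-one-out argument for this situation (cf. [1]). Up to positive scaling, (1) is equivalent to maximizing

$$Q(a)=\sum_i a_i-\tfrac12\Big\|\sum_i a_iy_i\phi(x_i)\Big\|^2,\qquad a\ge0.$$

A maximizer satisfies $\sum_ia_i\le1/(\varepsilon\gamma^2)$.

Let $a$ be optimal for $N+1$ examples, and let $a'$ be optimal without example $i$. Complementary slackness gives $Q(a')\ge Q(a-a_ie_i)=Q(a)-a_i^2/2$. If $a'$ misclassifies example $i$, then $Q(a)\ge Q(a'+e_i)\ge Q(a')+1/2$, and thus $a_i\ge1$. There are therefore at most $1/(\varepsilon\gamma^2)$ leave-one-out errors. Taking expectations gives the second bound.

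A maximal $\gamma$-separated set yields a partition of the sphere into at most $(3/\gamma)^d$ cells, within which all distances are less than $2\gamma$. The label is constant on each cell. Take

$$K(x,x')=(1-\varepsilon)\mathbf 1[x=x']+\varepsilon\mathbf 1[x,x'\text{ lie in one cell}].$$

The solution classifies all examples correctly, so every occupied cell has positive weight and is classified correctly. A cell of probability $p$ contributes at most $p(1-p)^N\le1/N$ to the error. ∎

### B. A Lower Bound in Every Dimension

For a fixed margin, no kernel does substantially better than these two.

**Theorem 4:** There is an absolute constant $c>0$ such that, for all $N\ge1$, $d\ge2$, $0<\varepsilon\le1$, and $0<\gamma\le1/10$,

$$
R\ge\frac cN\min\Big\{N,\ \frac1\varepsilon,\ \exp\frac d{168}\Big\}.
$$

We first work with inputs consisting of three categorical attributes. For a positive integer $q$, let

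$$
\kappa=10^{12},\qquad n=\kappa q,\qquad L\ge n^7,\qquad X=[L]^3. \tag{4}
$$

A *slice* is a set on which one specified attribute has one specified value. A labeling is *simple* if it is constant, or takes one value on a slice and the opposite value elsewhere. For a real matrix $M$, put

$$
\|M\|=\max_{|\delta_j|\le1}\sum_i\Big|\sum_jM_{ij}\delta_j\Big|.
$$

This norm does not increase when rows or columns are deleted.

The following lemma, proved in Appendix II, finds a set $T$ that is outvoted by a set $B$, although a slice separates the two.

**Lemma 5:** Assume (4). Let $k:X\times X\to[-1,1]$ satisfy $k(x,x)=0$ and $\max_t|k(x,t)|=1$ for every $x$. There are sets $T,B\subset X$, a sign $s$, and $H>0$ with the following properties.

1. $q/2\le|T|\le q$ and $1\le|B|\le n$.
2. Some slice contains one of $T,B$ and is disjoint from the other.
3. $s\sum_{t\in B}k(x,t)\le-H$ for every $x\in T$.
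4. $\|k_{T\times T}\|\le qH/100$ and $\|k_{T\times B}\|\le\kappa qH$.

The weights of the ν-SVM are unequal and mutually dependent. We handle this by Grothendieck's factorization theorem [15]: for every real matrix $M$, there is a probability vector $p$ such that $\|M\delta\|_1\le2\|M\|(\sum_jp_j\delta_j^2)^{1/2}$ for all $\delta$. Consequently, every random vector $\delta$ satisfies

$$
\mathbb E\|M\delta\|_1\le2\|M\|\max_j(\mathbb E\delta_j^2)^{1/2}. \tag{5}
$$

**Proposition 6:** Assume (4) and $N\ge\kappa^3n$. Let $K$ be a kernel on $X$ with unit diagonal and off-diagonal magnitudes at most $\varepsilon\le1/(\kappa^3n)$. Some distribution on $X$ with a simple labeling gives the ν-SVM error at least $q/(100N)$, however $C$ is selected.

*Proof:* Let $\bar K(x)=\max_{t\ne x}|K(x,t)|$. Set $k(x,x)=0$ and $k(x,t)=K(x,t)/\bar K(x)$ for $t\ne x$, reading $0/0$ as $1$. Apply Lemma 5.

Label $T$ by $+1$ and $B$ by $s$. Give probability $1/(10N)$ to each point of $T$, and spread the rest uniformly over $B$. The expected number of occurrences of each point of $B$ is then a number $\Lambda\ge N/(2n)\ge\kappa^3/2$.

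Take $\rho$ from Lemma 2, and put $\varphi(m)=\min\{\rho,Cm\}$ and $\lambda=\varphi(\Lambda)$. Since $C\ge1/N$, we have $\lambda\ge1/(4n)\ge\varepsilon$. The function $\varphi$ is nondecreasing and concave, with $\varphi(0)=0$. Hence $|\varphi(m)-\lambda|\le\lambda|m/\Lambda-1|$, and $\varphi(m)\le m\lambda$ for integers $m\ge0$. Lemma 2 now gives

$$
\frac{\omega_t}\lambda\le2m_t\quad(t\in T),\qquad
\Big|\frac{\omega_t}\lambda-1\Big|\le\Big|\frac{m_t}\Lambda-1\Big|+4n\varepsilon\quad(t\in B). \tag{6}
$$

For $x\in T$, define

$$
\Delta(x)=\sum_{t\in T}\frac{\omega_t}\lambda k(x,t)+s\sum_{t\in B}\Big(\frac{\omega_t}\lambda-1\Big)k(x,t).
$$

If $x$ is absent from the examples, then

$$
f(x)=\lambda\bar K(x)\Big(s\sum_{t\in B}k(x,t)+\Delta(x)\Big).
$$

Such an $x$ is therefore misclassified whenever $|\Delta(x)|\le H$.

We have $\mathbb Em_t^2\le0.11$ on $T$ and $\mathbb E(m_t/\Lambda-1)^2\le1/\Lambda$ on $B$. By (5), (6), and property 4,

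$$
\mathbb E\sum_{x\in T}|\Delta(x)|
\le qH\Big(\frac{4\sqrt{0.11}}{100}+2\kappa\big(\Lambda^{-1/2}+4n\varepsilon\big)\Big)\le\frac{qH}{50}.
$$

On average, at most $|T|/10$ points of $T$ occur among the examples, and at most $q/50$ have $|\Delta(x)|>H$. The expected number misclassified is thus at least $0.9|T|-q/50\ge q/10$. Each has probability $1/(10N)$. ∎

*Proof of Theorem 4:* Let $n_0=\min\{N,1/\varepsilon,\exp(d/168)\}$. If $n_0<\kappa^4$, Lemma 1 with $l=1$ suffices. Otherwise, put $q=\lfloor n_0/\kappa^4\rfloor$ and $d'=\lfloor(d-1)/3\rfloor$.

Take a maximal set of unit vectors $z_1,\dots,z_L\in\mathbb R^{d'}$ with pairwise inner products at most $1/2$. The caps $\{z:z\cdot z_u>1/2\}$ cover the sphere, and each has normalized measure at most $\exp(-d'/8)$ [16, Lemma 2.2]. Thus $L^{1/7}\ge\exp(d'/56)\ge n_0/2\ge n$, and (4) holds.

Embed $X$ in the unit sphere of $\mathbb R^d$ by

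$$
(u_1,u_2,u_3)\mapsto\tfrac12(1,z_{u_1},z_{u_2},z_{u_3}),
$$

padding with zeros if necessary. Distinct images have inner product at most $7/8$, and hence distance at least $1/2$. The unit vector $\frac45(-\frac34,z_u,0,0)$ separates the slice $u_1=u$ from its complement with margin $1/10$. The other slices are treated in the same way, and constant labelings have margin $1/2$. Proposition 6 gives

$$R\ge\frac q{100N}\ge\frac{n_0}{200\kappa^4N}.\qquad∎$$

**Corollary 7:** Fix $0<\gamma\le1/10$, and let $d_N\ge168\log N$. Then $R(N,d_N,\gamma,\varepsilon_N)\to0$ if and only if $N\varepsilon_N\to\infty$.

This follows from Theorems 3 and 4.

**Corollary 8:** For any real function $S$ of two inputs and any $N$, the classifier $f(x)=\sum_iy_iS(x,x_i)$ has error at least $c\min\{1,\exp(d/168)/N\}$ on some distribution with margin $1/10$.

Indeed, the assumptions on $K$ were used only to obtain (6). With $\omega_t=m_t/N$ and $\lambda=\Lambda/N$, these inequalities hold with $\varepsilon=0$ for every $S$.

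### C. The Sharp Order in High Dimensions

Theorem 4 does not capture the dependence on the margin. In high dimensions, the factors $1/\varepsilon$ and $1/\gamma^2$ must multiply, as they do in Theorem 3.

**Theorem 9:** There is an absolute constant $c>0$ with the following property. For all $N\ge1$, $0<\varepsilon\le1$, and $0<\gamma\le1/10$, there is $d_0$ such that every $d\ge d_0$ satisfies

$$
c\min\Big\{1,\frac1{\varepsilon\gamma^2N}\Big\}\le R\le\min\Big\{1,\frac1{\varepsilon\gamma^2N}\Big\}.
$$

*Proof:* Only the lower bound remains. If $\varepsilon>1/4$ or $N<16$, use Lemma 1 with $l=\min\{N,\lfloor\gamma^{-2}\rfloor-1\}$. Assume therefore that $\varepsilon\le1/4$ and $N\ge16$. Consider any sequence of machines with $d\to\infty$. It suffices to prove the bound, with an absolute constant, along a subsequence.

*Reduction to a homogeneous kernel.* Let $D=\lfloor(d-1)/4\rfloor$, and embed $[D]^4$ by

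$$
(u_1,\dots,u_4)\mapsto\tfrac1{\sqrt5}(1,e_{u_1},\dots,e_{u_4}).
$$

Distinct images are more than $1/2$ apart. Simple labelings have margin at least $1/5$, as the normal vector $(-\frac12,e_u,0,0,0)$ shows for the slice $u_1=u$.

Call a product of four two-element subsets of $[D]$ a *box*. The product Ramsey theorem [17, Sec. 5.1] states the following. Given $l$ and a number of colors, if $D$ is large enough, every coloring of the boxes admits sets $I_1,\dots,I_4$ of size $l+1$ whose product contains boxes of only one color.

Color each box by the kernel matrix of its 16 ordered corners, rounded to multiples of $1/l$. Delete the largest element of each $I_j$, and renumber the rest as $[l]$. Up to an error $1/l$, the value $K(x,x')$ on $[l]^4$ now depends only on the *type* $\operatorname{sgn}(x'-x)\in\{-,0,+\}^4$.

Let $l\to\infty$. Along a subsequence, the kernels converge pointwise on $\mathbb N^4$ to a positive semidefinite kernel

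$$
K_\infty(x,x')=h(\operatorname{sgn}(x'-x)).
$$

Here $h(0)=1$, $h(\tau)=h(-\tau)$, and $|h(\tau)|\le\varepsilon$ for $\tau\ne0$.

*Case 1: $h$ vanishes on every type with at least two nonzero entries.* If $N<\kappa^4$, Lemma 1 gives a constant lower bound. Otherwise, take $q=\lfloor N/\kappa^4\rfloor$ and $L=n^7$ in (4). Embed $X$ in $\mathbb N^4$ by appending a different fourth attribute to each point. Distinct points then differ in at least two attributes, so their kernel values tend to zero. Proposition 6 eventually applies and gives error at least $1/(200\kappa^4)$.

*Case 2: $h(\tau)\ne0$ for some $\tau$ with at least two nonzero entries.* We use only finite configurations, so we may reverse the order of attribute values and assume that $\tau$ has no negative entry. Partition the four attributes into nonempty sets $J_1,J_2,J_3$, where $J_1$ is the zero set of $\tau$ if that set is nonempty. For an integer $Z$, identify $(g,u,v)\in[Z]^3$ with the point whose attributes equal

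$$
g\ \text{ on }J_1,\qquad Zg+u\ \text{ on }J_2,\qquad Z^2g+Zu+v\ \text{ on }J_3.
$$

The value of $K_\infty$ on two distinct triples depends only on the first position at which they differ. Call these values $h_1,h_2,h_3$. We claim that

$$
0\le h_1\le h_2\le h_3\le\varepsilon,\qquad h_2>0. \tag{7}
$$

The sum of $Z$ feature vectors with different $g$ has squared norm $Z+Z(Z-1)h_1$. Letting $Z\to\infty$ gives $h_1\ge0$. For $j=1,2$, take two sets of $Z$ triples with kernel value $h_{j+1}$ within each set and $h_j$ between the sets. The difference of their sums has squared norm $2Z+2Z(Z-1)h_{j+1}-2Z^2h_j$, so $h_{j+1}\ge h_j$. Finally, $h(\tau)$ equals $h_1$ or $h_2$. This proves (7).

We shall construct a distribution with finite support. There are finitely many possible samples, so along a further subsequence the selected pair $(C,\alpha)$ converges for each of them. The limit satisfies (2) for $K_\infty$. A strictly negative value of $yf(x)$ in the limit is eventually negative in the sequence. It is therefore enough to count strictly negative values for $K_\infty$, using (2).

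*Case 2a: $h_2>h_1$.* Put $q=\lfloor\min\{1/(4\varepsilon),N/16\}\rfloor$. Let $r$ be the largest even integer not exceeding $\min\{1/(25\gamma^2),N/(8q)\}$. Then $r\ge2$ and

$$
\min\Big\{\frac1{400\varepsilon\gamma^2},\frac N{16}\Big\}\le rq\le\frac N8. \tag{8}
$$

Take $Z\ge\max\{r,2q\}$. For $g\in[r]$, define group $g$ to consist of

$$
T_g=\{(g,u,1):2\le u\le q+1\},\qquad B_g=\{(g,1,v):1\le v\le2q\}.
$$

Label $T_g$ by $s_g=(-1)^g$ and $B_g$ by $-s_g$. To separate these labels, use weight $s_g$ on value $g$ of one attribute in $J_1$, and weight $-2s_g$ on value $Zg+1$ of one attribute in $J_2$. This normal vector has norm $\sqrt{5r}$ and gives margin $1/(5\sqrt r)\ge\gamma$.

Give probability $1/(16N)$ to each point of every $T_g$, and spread the rest uniformly over the $B_g$. By (8), each point of $B_g$ has probability at least $3/N$, so it is absent from the examples with probability less than $1/16$. Call a group *good* if at most $q/2$ examples fall in $T_g$ and at least $q$ distinct points of $B_g$ occur. By Markov's inequality, each condition fails with probability at most $1/8$.

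Fix a good group, and let $W,W'$ be the total weights on $T_g,B_g$. Put

$$
\beta=\sum_i\alpha_iy_i,\qquad b=h_3-h_2,\qquad \theta=s_gh_1\beta+(h_2-h_1)(W-W').
$$

Then

$$
y_xf(x)=
\begin{cases}
\theta+(1-h_2)\omega_x,&x\in T_g,\\
-\theta+bW'+(1-h_2-b)\omega_x,&x\in B_g.
\end{cases} \tag{9}
$$

We claim that

$$
W'\le W\quad\Longrightarrow\quad\theta<0. \tag{10}
$$

Suppose first that $W>0$. Some example in $T_g$ has $\alpha_i\ge2W/q$, and some point $t\in B_g$ among the examples has $\omega_t\le W/q<C$. By (2) and (9),

$$
2\theta\le W\Big(b-\frac{1-h_2}q\Big)<0,
$$

because $bq\le1/4<1-h_2$. If $W=W'=0$, compare an example in $B_g$ with every support vector in (2), and average with weights $\alpha_i$. This gives

$$
-\theta\ge\sum_i\alpha_iy_if(x_i)\ge(1-h_3)\sum_t\omega_t^2>0.
$$

Here we used that, by (7), the kernel matrix on distinct triples is $(1-h_3)I$ plus a nonnegative combination of all-ones blocks. Thus (10) holds.

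If $s_g\beta\le0$, then $W'>W$ also implies $\theta<0$. Hence a good group with $s_g\beta\le0$ has $y_xf(x)<0$ at all absent points of $T_g$, of which there are at least $q/2$.

Divide the groups into pairs with opposite signs. Both members of a pair are good with probability at least $1/2$, and one member always has $s_g\beta\le0$. The error is therefore at least

$$
\frac r2\cdot\frac12\cdot\frac q2\cdot\frac1{16N}=\frac{rq}{128N},
$$

which has the required order by (8).

*Case 2b: $h_2=h_1>0$.* Put $q=\lfloor N/8\rfloor$. Use the single pair of sets $T=\{(1,u,1):u\in[q]\}$ and $B=\{(2,u,1):u\in[2q]\}$, with labels $+1$ and $-1$ and with probabilities assigned as before. This labeling is simple.

All off-diagonal kernel values equal $h_1$, so (9) holds with $b=0$ and $\theta=h_1(W-W')$. The proof of (10) is unchanged, and $W'>W$ again implies $\theta<0$. The error is at least $\frac34\cdot\frac q2\cdot\frac1{16N}\ge3/2048$. ∎

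## IV. EXAMPLE: GAUSSIAN KERNEL

The kernel $G_\sigma(x,x')=\exp(-\|x-x'\|^2/\sigma^2)$ satisfies (3) with $\varepsilon=\exp(-1/(4\sigma^2))$. Let $N\ge2$, $d\ge168\log N$, and $\gamma\le1/10$, with $\sigma$ fixed in advance.

*Case 1: $C=1/N$ and any $\sigma$.* By Corollary 8, the worst-case error is at least an absolute constant. No other kernel removes this obstruction.

*Case 2: Any $C$ and $\sigma^2\le1/(4\log N)$.* Here $\varepsilon\le1/N$, so Theorem 4 again gives a constant lower bound. It also holds for convex combinations of such kernels and for their products with arbitrary normalized kernels, since these operations preserve (3).

*Case 3: A small linear term is added.* Given $\varepsilon$, choose $\sigma$ with $\exp(-1/(4\sigma^2))\le\varepsilon/2$. The kernel $(1-\varepsilon/2)G_\sigma(x,x')+(\varepsilon/2)\,x\cdot x'$ satisfies (3). With hard margins, the first argument of Theorem 3 bounds its error by $2/(\varepsilon\gamma^2N)$. Thus a continuous kernel attains the order in Theorem 9.

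## V. CONCLUSION

We have determined the cost of almost orthogonal feature vectors for the homogeneous ν-SVM on problems with margin $\gamma\le1/10$. For a fixed margin and $d\ge168\log N$, every fixed kernel satisfying (3) has worst-case error bounded away from zero when $\varepsilon N$ is bounded. This gives a rigorous form of the conclusion of [3]. The conclusion cannot be extended to $\varepsilon N\to\infty$ or to $d=o(\log N)$, where Theorem 3 gives a vanishing error.

The hard distributions depend on the kernel and on $N$, and the results do not cover kernels learned from the examples. We have not optimized the constants, and the dimension $d_0$ supplied by Ramsey's theorem is very large. Whether Theorem 9 holds in dimension polynomial in $1/\gamma$ and $\log N$ remains open.

## APPENDIX I
## THE NORM OF A SAMPLED MATRIX

We use two estimates of the kind developed by Rudelson and Vershynin [18]. Let $x,t,t_1,\dots,t_q$ be independent with a common distribution $\mu$ on a finite set. Maxima over $\delta$ and $\zeta$ range over vectors with entries in $[-1,1]$.

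First, every vector-valued function $v$ satisfies

$$
\mathbb E\max_\delta\sum_{i=1}^q|\delta\cdot v(t_i)|
\le q\max_\delta\mathbb E|\delta\cdot v(t)|+2\sum_j\big(q\,\mathbb Ev_j(t)^2\big)^{1/2}. \tag{11}
$$

Indeed, let $\xi_i$ be independent random signs. By symmetrization, the left side exceeds the first term on the right by at most $2\mathbb E\max_\delta\sum_i\xi_i|\delta\cdot v(t_i)|$. The contraction inequality allows the absolute values to be removed [19, Lemmas 26.2 and 26.9]. The result is $2\sum_j\mathbb E|\sum_i\xi_iv_j(t_i)|$, and the Cauchy–Schwarz inequality gives (11).

Second, for a real function $M$ of two variables, let

$$
a=\max_\zeta\mathbb E_t|\mathbb E_x\zeta(x)M(x,t)|,\qquad b=(\mathbb EM(x,t)^2)^{1/2}.
$$

Let $\widehat M$ be the $q\times q$ matrix with entries $M(t_i,t_j)$ for $i\ne j$ and with zero diagonal. Then

$$
\mathbb E\|\widehat M\|\le4q^2a+16q^{3/2}b. \tag{12}
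$$

To see this, choose a uniformly random subset $I\subset[q]$. The matrix $\widehat M$ is four times the average of its restrictions to $I\times([q]\setminus I)$. In each restriction, the rows and columns use independent samples. Hence $\mathbb E\|\widehat M\|\le4\mathbb E\|(M(t_i',t_j))_{i,j}\|$, where the $t_i'$ form an independent sample of size $q$.

Applying (11) to the $t'_i$ bounds the last expectation by

$$
q\,\mathbb E\max_\delta\mathbb E_x\Big|\sum_j\delta_jM(x,t_j)\Big|+2q^{3/2}b.
$$

The maximum here equals $\max_\zeta\sum_j|\mathbb E_x\zeta(x)M(x,t_j)|$. Applying (11) again, with $v_x(t)=\mu(x)M(x,t)$, bounds its expectation by $qa+2\sqrt q\,b$. This proves (12).

## APPENDIX II
## PROOF OF LEMMA 5

We use a density-increment argument, as is common in extremal combinatorics. It selects a set of inputs on which the strongest available vote cannot be increased much by passing to a subset.

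*Step 1: Admissible sets.* For each $x$, choose $x^*\ne x$ with $|k(x,x^*)|=1$, and an attribute in which $x$ and $x^*$ differ. There are at most $6L$ possibilities for this attribute, its value at $x$, and the sign of $k(x,x^*)$. Hence there are a slice $\Pi$, a sign $s_0$, and $X_0\subset\Pi$ such that

$$
|X_0|\ge L^2/6,\qquad x^*\notin\Pi\ \text{ and }\ k(x,x^*)=s_0\quad(x\in X_0).
$$

Partition $\Pi$ into $L$ *lines* of $L$ points according to a second attribute. Call $B\subset X$ *admissible* if $|B|\le n$ and $B$ either lies in one line or is disjoint from $\Pi$. Subsets of admissible sets are admissible.

*Step 2: An extremal set.* Put $v_t=k(\cdot,t)$ and $v_B=\sum_{t\in B}v_t$. For nonempty $A\subset X_0$, let $\langle\cdot,\cdot\rangle_A$ and $\|\cdot\|_A$ be the inner product and $L^2$ norm for the uniform distribution on $A$. Define

$$
\Psi(A)=\max\Big\{\tfrac14,\ \max_{B\text{ admissible}}\|v_B\|_A\Big\}\in[\tfrac14,n].
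$$

Choose $A$ to maximize $|A|\Psi(A)^4$, and write $\Psi=\Psi(A)$. Comparison with $X_0$ and (4) give

$$
|A|\ge\frac{L^2}{6(4n)^4}\ge16n^2L. \tag{13}
$$

For every admissible $B$,

$$
\max_\delta\Big\|\sum_{t\in B}\delta_tv_t\Big\|_A\le2\Psi,\qquad
\max_\zeta\sum_{t\in B}|\langle\zeta,v_t\rangle_A|\le2\Psi,\qquad
\sum_{t\in B}\|v_t\|_A^2\le4\Psi^2. \tag{14}
$$

For the first inequality, it suffices to take $\delta_t=\pm1$ and split $B$ according to the sign. The second follows by taking $\delta_t=\operatorname{sgn}\langle\zeta,v_t\rangle_A$. The third follows by averaging the squared norm over random signs.

By (13), lines containing fewer than $n$ points of $A$ account for a fraction at most $1/(16n)$ of $A$. On every other line, average (14) over the $n$-element subsets of its intersection with $A$. Since $|k|\le1$ and $\Psi\ge1/4$, the function $M=k$ satisfies

$$
\max_\zeta\mathbb E_t|\mathbb E_x\zeta(x)M(x,t)|\le\frac{3\Psi}n,\qquad
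\mathbb EM(x,t)^2\le\frac{5\Psi^2}n, \tag{15}
$$

where $x,t$ are independent and uniform on $A$.

Replacing $A$ by a subset $A'$ with $|A'|\ge|A|/4$ multiplies each left side by at most $16$. Thus, if $M$ satisfies (15) and $t_1,\dots,t_q$ are independent and uniform on $A'$, then (12) gives

$$
\mathbb E\|\widehat M\|\le q\Psi\Big(\frac{192}\kappa+\frac{144}{\sqrt\kappa}\Big)\le\frac{q\Psi}{1000}. \tag{16}
$$

*Step 3: Suppose that some admissible $B$ has $\|v_B\|_A=\Psi$.* Put $H=\Psi/2$, $A_1=\{x\in A:|v_B(x)|\ge H\}$, and $p=|A_1|/|A|>0$. The maximality of $A$ implies $\|v_B\|_{A_1}^2\le p^{-1/2}\Psi^2$. Therefore

$$
\Psi^2=\|v_B\|_A^2\le\Psi^2/4+p^{1/2}\Psi^2,
$$

and $p\ge9/16$. For one sign $s$, we thus have $sv_B\le-H$ on at least $9/32$ of $A$.

If $B$ lies in a line, remove that line from this subset. By (13), the remaining set $A'$ has $|A'|\ge|A|/4$. A slice separates $A'$ from $B$: either $\Pi$, or the slice of the second attribute that defines the line.

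Draw $t_1,\dots,t_q$ independently and uniformly from $A'$. Since $\|\cdot\|_{A'}\le2\|\cdot\|_A$, (11) and (14) give

$$
\mathbb E\big\|(k(t_i,t))_{i\in[q],\,t\in B}\big\|\le4q\Psi+8\sqrt{qn}\,\Psi\le12\sqrt\kappa\,q\Psi.
$$

The probability of a repetition is at most $q^2/|A'|<1/4$. By Markov's inequality and (16), some choice of distinct points $T=\{t_1,\dots,t_q\}$ satisfies

$$
\|k_{T\times T}\|\le\frac{q\Psi}{250}\le\frac{qH}{100},\qquad
\|k_{T\times B}\|\le48\sqrt\kappa\,q\Psi\le\kappa qH.
$$

All four properties hold.

*Step 4: Otherwise, $\Psi=1/4$.* In this case, each point $x$ will be outvoted by its own $x^*$. Let $\pi(z)$ be the fraction of $x\in A$ with $x^*=z$. Then $\pi(z)\le\|v_z\|_A^2$. The set $B_0=\{z:\pi(z)>1/n\}$ is admissible, so (14) gives $\pi(B_0)\le1/4$. Hence $A'=\{x\in A:x^*\notin B_0\}$ has at least $3|A|/4$ points.

Define $M(x,t)=k(x,t^*)\mathbf 1[t\in A']$. Outside $B_0$, the weights $\pi(z)$ are at most $1/n$, have sum at most one, and vanish on $\Pi$. A sum of nonnegative numbers with such weights is at most $1/n$ times the sum of the $n$ largest. Applying this observation and (14) to $|\langle\zeta,v_z\rangle_A|$ and $\|v_z\|_A^2$, for $z\notin\Pi$, shows that $M$ satisfies (15).

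Draw $t_1,\dots,t_q$ independently and uniformly from $A'$. For $i\ne j$, we have $\Pr[t_i^*=t_j^*]\le4/(3n)$. The expected number of indices involved in such coincidences is at most $2q/\kappa$. By Markov's inequality and (16), some outcome has at most $q/4$ such indices and satisfies

$$
\|\widehat k\|\le q/1000,\qquad\|\widehat M\|\le q/1000.
$$

Let $I$ be the set of the other indices. Put $B=\{t_i^*:i\in I\}$, $s=-s_0$, and $H=1/2$. For $i\in I$,

$$
sv_B(t_i)=-1+s\sum_{j\in I}\widehat M_{ij}.
$$

The last sum exceeds $1/2$ in magnitude for at most $q/500$ indices. Delete these from $I$, without changing $B$, and let $T$ consist of the points $t_i$ that remain.

Then $|T|\ge q/2$ and $sv_B\le-H$ on $T$. The slice $\Pi$ contains $T$ and is disjoint from $B$. Finally, $\|k_{T\times T}\|\le q/1000\le qH/100$ and $\|k_{T\times B}\|\le q+q/1000\le\kappa qH$. ∎
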